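# EXACT TRANSVERSALITY CONDITIONS FOR INTERIOR SAVING PLANS UNDER RISK AND BOUNDED CURVATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foldes characterised optimal saving in a general one-good stochastic economy by a martingale condition and a transversality condition. His necessity proof requires welfare to be finite, and to stay finite when consumption is scaled down. We replace these requirements by bounds on curvature, for interior plans whose output has a finite expected shadow value at each date. The usual transversality condition is then no longer necessary, and we find its exact replacements. They concern an explicit sequence in a Hilbert space, computed from shadow prices and saving rates. Suppose that the curvatures of utility and production are bounded above and below, and that either the saving rate stays uniformly below one or relative risk aversion stays uniformly above one. A plan is then overtaking optimal iff its shadow prices form a martingale and the sequence tends weakly to zero. For weak maximality, the second condition becomes that zero lies in the closed convex hull of every tail of the sequence. When welfare is finite, the upper bounds alone yield a simpler characterisation. Under Foldes's scaling assumption all these conditions reduce to his.

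## I. INTRODUCTION

This paper characterises optimal saving in the economy of Foldes (1978) in circumstances where the usual transversality condition can fail at an optimum. As in that work, production and utility depend on date and state in an arbitrary adapted way.

Foldes's main theorem identifies an optimum by three properties:

- (a) welfare is finite;
- (b) the shadow price $y_t$, which is marginal utility compounded at the marginal product of capital, is a martingale;
- (c) the expected shadow value of capital tends to zero.

Besides conditions which make the optimum interior, his necessity proof uses a finite supremum of welfare and his Assumption (i), that a small proportional cut in consumption at all dates costs only a finite amount. For divergent sums he shows that (b) and (c) suffice for optimality in the overtaking sense. The converse is false, as the golden rule shows. Example 2 below shows that, without Assumption (i), it is false even when the supremum is finite.

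Our main result supplies conditions which are both necessary and sufficient. It concerns interior plans whose output has a finite expected shadow value at each date. Let $s_t$ be the fraction of output saved and $\gamma_t$ the product of consumption and marginal utility. For $t\le T$ put

$$h^T_t=\frac{E^t[\,y_T\,s_{t+1}\cdots s_T\,]}{y_t},\qquad \|h^T\|^2=\sum_{t\le T}E\big[s_t\gamma_t\,(h^T_t)^2\big].$$

Two assumptions are used. Assumption (A) bounds the curvatures of utility and production from above. Assumption (B) bounds them from below, and also limits the gain from consuming the whole of output. Theorem 2 asserts the following.

- Under (A) and (B), with no convergence of welfare assumed, a plan is overtaking optimal iff $y$ is a martingale, $E[y_Ts_0\cdots s_T]\to0$, and the norms $\|h^T\|$ are bounded.
- Under the same assumptions, it is weakly maximal iff $y$ is a martingale and convex combinations of arbitrarily late $h^T$ can be made arbitrarily small in norm.
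- If welfare is finite, then under (A) alone a plan is optimal iff $y$ is a martingale and $E[y_Ts_0\cdots s_T]\to0$.

Necessity never requires (B). This matters for personal saving with a linear return and an exogenous income, where (B) fails.

These conditions have a simple economic meaning. Let an extra unit be invested at $t$, and let its proceeds be divided at each later date in the same proportions as the rest of output. The fraction $s_{t+1}\cdots s_T$ is still unconsumed at $T$, and $h_t^T$ is the mean of this fraction at shadow prices. Thus $E[y_Ts_0\cdots s_T]\to0$ says that all saving is eventually consumed. Under (A) and (B), the number $\|h^T\|^2$ measures, up to constant factors, what a planner who ignored all dates after $T$ could gain by changing the plan.

The closest earlier work falls into three groups. The first concerns the necessity of (c). Kamihigashi (2003) gives stochastic versions of the theorems of Ekeland and Scheinkman (1986) and Michel (1990), for reduced-form models more general than ours. Kamihigashi (2005) obtains (c) for bounded and for constant relative risk aversion utility. These results do not provide a necessary and sufficient test on the plan alone when (c) fails. Mitra and Roy (2017, 2020) replace (c), in stationary discounted models, by properties of the policy function, including lower bounds on the propensity to consume.

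The second group concerns divergent sums. Mirman and Zilcha (1977) characterise optima by prices in the model with independent, identically distributed shocks. Mitra and Zilcha (1981) treat deterministic models with changing technology and tastes. Under uniform regularity conditions they link optimality to boundedness of the value of capital, and weak maximality to divergence of the sum of its reciprocals. Our Corollary is the stochastic counterpart, for saving rates bounded away from one. Example 3 shows that without this bound no test based only on the expected value of capital can be correct.

The third group concerns efficiency: Cass (1972), Benveniste and Gale (1975), Mitra (1979) and, recently, Dognini (2026). Zilcha (1990) and Barbie, Hagedorn and Kaul (2007) treat efficiency under risk. From this literature we borrow two-sided quadratic bounds on value losses, ours for production being close to Mitra's smoothness condition, and the device of dividing by cumulated losses. We also use the familiar solvability of the logarithmic Cobb–Douglas model; see Mirman and Zilcha (1975). What appears to be new is the two-sided comparison with a model of that kind fitted to the given plan, and the criteria which result.

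Section II sets out the model. Section III bounds welfare differences above and below by quadratic expressions (Theorem 1). Section IV derives the conditions of optimality (Theorem 2). Section V treats bounded saving rates and gives examples.

## II. THE MODEL

Let $(\Omega,\mathcal A,P)$ be a probability space with a filtration $(\mathcal A_t;\ t=0,1,\dots)$, where $\mathcal A_0$ is trivial. Write $E^t$ for expectation conditional on $\mathcal A_t$. Relations between random variables hold almost surely.

For $t\ge1$ the production function $F_t(K)$ is, in each state, finite, continuous and concave on $[0,\infty)$. It satisfies $F_t(0)\ge0$ and has a positive derivative on $(0,\infty)$. For $t\ge0$ the utility function $U_t(C)$ is concave, finite and differentiable on $(0,\infty)$, with $U_t'\ge0$, and $U_t(0)=U_t(0+)$ may be $-\infty$. For fixed arguments both functions are $\mathcal A_t$-measurable. Given an endowment $W>0$, a *plan* is a non-negative adapted process $k$ such that

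$$c_0=W-k_0\ge0,\qquad c_t=F_t(k_{t-1})-k_t\ge0\quad(t\ge1).\tag{1}$$

Fix a plan $k^*$ which is *interior*, meaning that $k^*_t>0$ and $c_t^*>0$ for all $t$. Put $X_t=k_t^*+c_t^*$, $u_t=U_t'(c_t^*)$ and $f_t=F_t'(k^*_{t-1})$. The saving rate and the share of capital are

$$s_t=k_t^*/X_t\in(0,1),\qquad a_t=k^*_{t-1}f_t/X_t\in(0,1],\tag{2}$$

with $a_0=1$. We denote the shadow values of capital, consumption and output by $\kappa,\gamma,v$, and introduce a weight $w$:

$$\kappa_t=u_tk_t^*,\qquad\gamma_t=u_tc_t^*,\qquad v_t=\kappa_t+\gamma_t,\qquad w_t=s_t\gamma_t=(1-s_t)\kappa_t.\tag{3}$$

The plan is called *regular* if it is interior and $Ev_t<\infty$ for each $t$. No bound uniform in $t$ is implied. From now on $k^*$ is regular.

The shadow price is $y_t=r_tu_t$, where $r_t=f_1\cdots f_t$ and $r_0=1$. Since $k_t^*f_{t+1}u_{t+1}=a_{t+1}v_{t+1}$, the process $y$ is a supermartingale iff

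$$E^t[a_{t+1}v_{t+1}]\le\kappa_t\quad\text{for all }t,\tag{4}$$

and a martingale iff equality holds throughout.

For any plan $k$ write

$$d_t=U_t(c_t)-U_t(c_t^*),\qquad\Delta_T(k)=\sum_{t\le T}Ed_t.\tag{5}$$

The sum is read as $-\infty$ if some $d_t^-$ with $t\le T$ is not integrable. We call $k^*$ *optimal* if $\limsup_T\Delta_T(k)\le0$ for every plan $k$; this is the overtaking criterion used by Foldes. We call it *(weakly) maximal*, following Brock (1970), if $\liminf_T\Delta_T(k)\le0$ for every plan $k$.

By the *finite case* we mean that $\sum_tE[U_t(c_t)^+]<\infty$ for every plan, and that welfare $\phi(k)=\sum_tEU_t(c_t)$ is finite at $k^*$. Both criteria then say that $k^*$ maximises $\phi$, and

$$\sum_tEd_t^+<\infty\quad\text{for every plan.}\tag{6}$$

Curvature is measured by the losses

$$\begin{aligned}m_t(x)&=U_t(c_t^*)+\gamma_tx-U_t\big((1+x)c_t^*\big),&&x\ge-1,\\ \ell_t(\theta)&=1-a_t\theta-F_t\big((1-\theta)k^*_{t-1}\big)/X_t,&&\theta\le1,\end{aligned}\tag{7}$$

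with $\ell_0=0$. These functions are convex and non-negative, and vanish at zero. If a plan is written as $k_t=(1-\theta_t)k_t^*$, $c_t=(1+x_t)c_t^*$, with $\theta_{-1}=0$, then (1) becomes

$$s_t\theta_t=(1-s_t)x_t+a_t\theta_{t-1}+\ell_t(\theta_{t-1}).\tag{8}$$

Multiplying by $v_t$ and using concavity, we obtain

$$d_t\le\gamma_tx_t\le\kappa_t\theta_t-a_tv_t\theta_{t-1}.\tag{9}$$

## III. WELFARE COMPARISONS

Throughout this Section $y$ is a supermartingale.

We first show that only plans holding less capital than $k^*$ need be considered. Given $k$, let $\hat k=\min(k,k^*)$ and define $\hat c$ by the equations in (1). We claim that $\hat c_t\ge0$ and

$$U_t(c_t)\le U_t(\hat c_t)+a_tv_t\theta_{t-1}^--\kappa_t\theta_t^-.\tag{10}$$

There are four cases.

- If $\theta_{t-1},\theta_t\ge0$, then $\hat c_t=c_t$.
- If both are negative, then $\hat c_t=c_t^*$ and (10) follows from (9).
- If $\theta_t<0\le\theta_{t-1}$, then $c_t\le\hat c_t\le c_t^*$ and $\hat c_t-c_t=k_t^*\theta_t^-$. The slope of $U_t$ below $c_t^*$ is at least $u_t$.
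- If $\theta_{t-1}<0\le\theta_t$, then $c_t^*\le\hat c_t\le c_t$ and $c_t-\hat c_t\le a_tX_t\theta^-_{t-1}$. The slope of $U_t$ above $c_t^*$ is at most $u_t$.

By (9) and $x_t\ge-1$ we have $\kappa_t\theta_t^-\le\gamma_t+a_tv_t\theta^-_{t-1}$. Hence (4) shows inductively that the last two terms of (10) are integrable. It also shows that their expectations, summed up to $T$, total at most $-E[\kappa_T\theta_T^-]$. Therefore

$$\Delta_T(k)\le\Delta_T(\hat k)\quad\text{for all }T.\tag{11}$$

Next, for $t\le T$ define

$$J_t^T=E^t\sum_{j=t+1}^Ta_{t+1}\cdots a_j\,\gamma_j.$$

Then

$$J_T^T=0,\qquad J_t^T=E^t\big[a_{t+1}(\gamma_{t+1}+J^T_{t+1})\big]\quad(t<T).\tag{12}$$

Backward induction using (4) gives $0\le J_t^T\le\kappa_t$. Put

$$h_t^T=1-J_t^T/\kappa_t\quad\text{if }t\le T\text{ and }\kappa_t>0,\qquad h_t^T=0\quad\text{otherwise.}\tag{13}$$

Thus $0\le h_t^T\le1$, and $h_t^T$ is non-increasing in $T\ge t$. Its limit is denoted by $h_t^\infty$.

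If $y$ is a martingale, (12) gives

$$\kappa_th_t^T=E^t[a_{t+1}\kappa_{t+1}h^T_{t+1}]=E^t[a_{t+1}\cdots a_T\,\kappa_T]\qquad(t<T).\tag{14}$$

Since $a_j=f_js_jk^*_{j-1}/k^*_j$, this yields the formula of the Introduction:

$$y_th_t^T=E^t[\,y_T\,s_{t+1}\cdots s_T\,].\tag{15}$$

Let $H$ be the Hilbert space of adapted processes of finite norm for the inner product

$$\langle\xi,\eta\rangle=\sum_tE[w_t\xi_t\eta_t].$$

Write $\|\eta\|_T^2=\sum_{t\le T}E[w_t\eta_t^2]$. Each $h^T$ belongs to $H$. The numbers $\langle h^T,\eta\rangle$ and $\|\eta\|_T$ are finite for every bounded adapted $\eta$, whether or not it lies in $H$.

Both of our estimates rest on one identity. Let $R,Z$ be positive adapted processes whose logarithms are bounded at each date. Put $R_{-1}=1$ and $Y_t=R_{t-1}^{a_t}$. These may be thought of as capital, consumption and output, relative to the given plan, in a Cobb–Douglas economy. By (12),

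$$E[(\gamma_t+J_t^T)\log Y_t]=E[J^T_{t-1}\log R_{t-1}]\qquad(1\le t\le T).$$

Since $Y_0=1$ and $J_T^T=0$, summation gives

$$\sum_{t\le T}E[\gamma_t\log Z_t]=\sum_{t\le T}E\Big[\gamma_t\log\frac{Z_t}{Y_t}+\kappa_t(1-h_t^T)\log\frac{R_t}{Y_t}\Big].\tag{16}$$

We shall also use the following elementary inequalities, in which $0<a\le1$:

$$\begin{aligned}\log(1+z)&\ge z-z^2&&(|z|\le\tfrac12),\\ \log(1+z)&\le z-z^2/8&&(-1<z\le1),\\ 1-(1-z)^a&\ge az+\tfrac12a(1-a)z^2&&(0\le z\le1),\\ 1-(1-z)^a&\le az+2a(1-a)z^2&&(0\le z\le\tfrac12).\end{aligned}\tag{17}$$

To construct good alternative plans we need upper bounds on the losses.

**ASSUMPTION (A).** There is a constant $M\ge2$ such that, for all $t$,

$$m_t(x)\le M\gamma_tx^2\quad(|x|\le1/M),\qquad\ell_t(\theta)\le Ma_t(1-a_t)\theta^2\quad(0\le\theta\le1/M).$$

Assume (A), and let $\eta$ be adapted with $0\le\eta\le\frac12$. Define recursively

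$$Y_t=R_{t-1}^{a_t},\qquad R_t=Y_t\big(1-(1-s_t)\eta_t\big),\qquad Z_t=Y_t(1+s_t\eta_t).\tag{18}$$

Then $2^{-t-1}\le R_t\le1$ and $2^{-t}\le Z_t\le\frac32$, and $s_tR_t+(1-s_t)Z_t=Y_t$. Apply (16) and the first line of (17), noting that $\gamma_ts_t^2+\kappa_t(1-s_t)^2=w_t$. This gives

$$\sum_{t\le T}E[\gamma_t\log Z_t]\ge\langle h^T,\eta\rangle-\|\eta\|_T^2.\tag{19}$$

Now put $\theta=1-R$, $x=Z-1$ and $\lambda=1/(8M)$, and consider $k_t=(1-\lambda\theta_t)k_t^*$. We have $s_t\theta_t=(1-s_t)x_t+1-Y_t$. By (8), the third line of (17) and (A), the relative change $x'_t$ in consumption under $k$ satisfies

$$\begin{aligned}(1-s_t)x_t'&=\lambda s_t\theta_t-\lambda a_t\theta_{t-1}-\ell_t(\lambda\theta_{t-1})\\&\ge\lambda(1-s_t)x_t+\big(\tfrac12\lambda-M\lambda^2\big)a_t(1-a_t)\theta_{t-1}^2.\end{aligned}$$

Thus $x_t'\ge\lambda x_t>-1$, and $k$ is a plan. Since $U_t$ is non-decreasing, (A) and the second line of (17) give

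$$d_t\ge\lambda\gamma_tx_t-m_t(\lambda x_t)\ge\lambda\gamma_t(x_t-x_t^2/8)\ge\lambda\gamma_t\log Z_t.\tag{20}$$

Together with (19), this bounds $\Delta_T(k)$ from below.

For a bound in the other direction we need the following.

**ASSUMPTION (B).** There is a constant $M\ge2$ such that, for all $t$,

- (B1) $m_t(x)\ge\gamma_tx^2/M$ for $|x|\le1$;
- (B2) $\ell_t(\theta)\ge a_t(1-a_t)\theta^2/M$ for $0\le\theta\le1$;
- (B3) $U_t(X_t)-U_t(c_t^*)\le M\gamma_t$.

Assume (B), and let $k$ be any plan, with $\theta,x$ as in (8). By (11) we may suppose that $0\le\theta\le1$, so that $c_t\le X_t$. Put

$$\mu=\frac1{2M^2},\qquad R_t=1-\mu\theta_t,\qquad Z_t=1+\mu\min(x_t,2M).$$

Both $R_t$ and $Z_t$ lie in $[\frac78,\frac32]$. We claim that

$$\mu d_t\le\gamma_t\log Z_t.\tag{21}$$

By (B1) and convexity, $m_t(x)\ge x\,m_t(1)\ge\gamma_tx/M$ for $x\ge1$. Hence $m_t(x)\ge\mu\gamma_tx^2$ on the whole of $[-1,2M]$. If $x_t\le2M$, it follows that $\mu d_t\le\gamma_t(\mu x_t-\mu^2x_t^2)$, and (17) gives (21). If $x_t>2M$, then $\log Z_t=\log(1+1/M)\ge\mu M$, and (B3) gives (21).

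Let $V_t=s_tR_t+(1-s_t)Z_t$. By (8), (B2) and the last line of (17),

$$V_t\le1-\mu a_t\theta_{t-1}-\mu\ell_t(\theta_{t-1})\le(1-\mu\theta_{t-1})^{a_t}=Y_t.$$

We may therefore replace $Y_t$ by $V_t$ to bound the expression in brackets on the right of (16) from above. The result is

$$-v_t\big[\log V_t-s_t\log R_t-(1-s_t)\log Z_t\big]+\kappa_th_t^T\log(V_t/R_t).$$

The function $\log z+z^2/8$ is concave on $(0,2]$, so the square bracket is at least $s_t(1-s_t)(Z_t-R_t)^2/8$. Also $\log(V_t/R_t)\le(1-s_t)(Z_t-R_t)/R_t$. With $\eta_t=(Z_t-R_t)^+$, the whole expression is thus at most

$$2w_th_t^T\eta_t-w_t\eta_t^2/8.$$

Note that $\eta$ does not depend on $T$. Combining this with (16) and (21), and recalling (19) and (20), we have proved

**Theorem 1.** *Let $k^*$ be regular and $y$ a supermartingale.*

*(a) Under (A) there is $\lambda>0$ such that, for each adapted $\eta$ with $0\le\eta\le\frac12$, some plan $k$ satisfies*

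$$\Delta_T(k)\ge\lambda\big(\langle h^T,\eta\rangle-\|\eta\|_T^2\big)\quad\text{for all }T.$$

*(b) Under (B) there is $\mu>0$ such that, for each plan $k$, some adapted $\eta$ with $0\le\eta\le1$ satisfies*

$$\mu\Delta_T(k)\le2\langle h^T,\eta\rangle-\tfrac18\|\eta\|_T^2\quad\text{for all }T.$$

In particular, under both assumptions $\sup_k\Delta_T(k)$ lies between $\lambda\|h^T\|^2/4$ and $8\|h^T\|^2/\mu$.

*Remark on the assumptions.* For twice continuously differentiable functions, (A) and (B) follow from bounds on elasticities. Let $L\ge1$ be a constant.

If relative risk aversion $-CU_t''/U_t'$ is at most $L$, then $m_t''\le2^{L+1}L\gamma_t$ on $[-\frac12,\frac12]$, which gives the first half of (A). If it is at least $1/L$, comparison of $m_t'$ with the case of constant risk aversion $1/L$ gives (B1). Condition (B3) holds if $s_t\le\bar s<1$ for a constant $\bar s$, since its left side is at most $\kappa_t$. It also holds, whatever the saving rates, if relative risk aversion is at least $1+1/L$, since the left side is then at most $L\gamma_t$.

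For production, regard $a=KF'/F$, $b=a(1-a)$ and $\chi=-K^2F''/F$ as functions of $K$. The ratio $b/\chi$ is the elasticity of substitution between capital and the fixed factor. Suppose that $\chi\le Lb$. From $Ka'=b-\chi$ we get $|Kb'|\le Lb$, so $b$ varies by a factor of at most $2^L$ on $[K/2,K]$. On that interval $F$ varies by a factor of at most $2$. With $K=k^*_{t-1}$ and $K'=(1-\theta)K$,

$$\ell_t''(\theta)=(1-\theta)^{-2}\,\chi(K')\,F(K')/F(K).$$

This gives the second half of (A). If also $\chi\ge b/L$, it gives (B2), using $\ell_t(\theta)\ge\ell_t(\theta/2)$ when $\theta>\frac12$.

Thus both conditions on production hold for proportional returns, for Cobb–Douglas functions with arbitrary random exponents in $(0,1]$, and for CES functions with elasticities in $[1/L,L]$. A linear return plus a positive exogenous income satisfies the condition in (A), but not (B2).

## IV. MARTINGALE CONDITIONS

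We keep Foldes's labels for his two conditions:

- **(b)** $y$ is a martingale;
- **(c)** $E\kappa_T\to0$.

The replacements for (c) are:

- **(c1)** $h^T\to0$ weakly in $H$;
- **(c2)** for every $N$, zero belongs to the closed convex hull of $\{h^T:T\ge N\}$ in $H$;
- **(c3)** $E[\,y_T\,s_0s_1\cdots s_T\,]\to0$.

We begin with the relations among these conditions. For a supermartingale $y$,

$$\text{(b) and (c3) hold}\iff h_t^\infty=0\text{ for every }t.\tag{22}$$

Indeed, if all $h_t^\infty$ vanish, then $J_t^T\uparrow\kappa_t$, and (12) yields equality in (4). Given (b), formula (15) shows that $E[y_Ts_0\cdots s_T]=E[y_ts_0\cdots s_t\,h_t^T]$. This tends to zero iff $h_t^\infty=0$.

Next, (c1) implies (c2), because a closed convex set is weakly closed. Further, (c2) implies both sides of (22). To see this, note that any convex combination $\bar h$ of processes $h^T$ with $T\ge t$ satisfies $\|\bar h\|^2\ge E[w_t(h_t^\infty)^2]$.

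It follows that, given (b),

$$\text{(c1) holds}\iff\text{(c3) holds and }\sup_T\|h^T\|<\infty.\tag{23}$$

For a weakly convergent sequence is bounded. Conversely, (22) gives $\langle h^T,\eta\rangle\to0$ for all $\eta\in H$ which vanish after some date, and these are dense in $H$.

Now assume (b). Let $\bar h=\sum_T\rho_Th^T$ be a finite convex combination, and put $n_t^2=E[\kappa_t\bar h_t^2]$. By (14),

$$\kappa_t\bar h_t=\rho_t\kappa_t+E^t[a_{t+1}v_{t+1}s_{t+1}\bar h_{t+1}].$$

By Schwarz's inequality and (4), the square of the last term is at most $\kappa_tE^t[s_{t+1}\kappa_{t+1}\bar h_{t+1}^2]$. Minkowski's inequality then gives

$$n_t\le\rho_t(E\kappa_t)^{1/2}+\big(E[s_{t+1}\kappa_{t+1}\bar h^2_{t+1}]\big)^{1/2}.\tag{24}$$

For $\bar h=h^T$ and $t<T$ this reads $E[w_{t+1}(h^T_{t+1})^2]\le n_{t+1}^2-n_t^2$. Also $E[w_0(h_0^T)^2]\le n_0^2$. Summing, we find $\|h^T\|^2\le E\kappa_T$. Hence, given (b),

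$$\text{(c)}\Rightarrow\text{(c1)}\Rightarrow\text{(c2)}\Rightarrow\text{(c3)}.\tag{25}$$

Finally, we state Foldes's scaling assumption in a form which does not mention $\phi$.

**ASSUMPTION (i).** For some $\alpha\in(0,1)$, $\ \sum_tE\big[U_t(c_t^*)-U_t((1-\alpha)c_t^*)\big]<\infty$.

By concavity this implies $\sum_tE\gamma_t<\infty$. Under (b) and (c3), statement (22) gives $E\kappa_t=\lim_TEJ_t^T\le\sum_{j>t}E\gamma_j$. So under (i) and (b) the four conditions in (25) are equivalent.

**Theorem 2.** *Let $k^*$ be a regular plan.*

*Part 1. Assume (A) and (B). Then $k^*$ is optimal iff (b) and (c1) hold, and maximal iff (b) and (c2) hold. Necessity requires only (A), and sufficiency only (B).*

*Part 2. In the finite case, assume (A). Then $k^*$ maximises $\phi$ iff (b) and (c3) hold.*

*Part 3. Assume (i). Then optimality and maximality are each equivalent to (b) together with any one of (c), (c1), (c2), (c3). Conditions (b) and (c) imply optimality without any of (A), (B), (i).*

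Part 3 contains Foldes's theorem for regular plans, and is included to show how that theorem fits in. An optimum satisfying his hypotheses is regular. It is interior by the first two steps of his necessity proof, and $Ev_t<\infty$ by step [3] of the necessity proof below.

*Proof of sufficiency.* Condition (b) is in force throughout.

[1] Assume (c). By (11) it is enough to consider plans with $0\le\theta\le1$. For these, (9) and equality in (4) give $\Delta_T(k)\le E[\kappa_T\theta_T]\le E\kappa_T\to0$. With the equivalence just noted, this proves sufficiency in Part 3.

[2] Assume (B) and (c1). Let $k$ be a plan, and take $\eta$ from Theorem 1(b). If $\eta\in H$, then $\mu\Delta_T(k)\le2\langle h^T,\eta\rangle\to0$. If $\eta\notin H$, then $\|\eta\|_T\to\infty$, and

$$\mu\Delta_T(k)\le2\|\eta\|_T\sup_N\|h^N\|-\tfrac18\|\eta\|_T^2\to-\infty.$$

Thus $k^*$ is optimal.

[3] Assume (B), and suppose that $\liminf_T\Delta_T(k)>0$ for some plan $k$. Take $\eta$ from Theorem 1(b), and put $S_T=\|\eta\|_T^2$, $S_{-1}=0$. There are $\varepsilon>0$ and $N$ such that

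$$\langle h^T,\eta\rangle\ge\varepsilon(1+S_T)\qquad(T\ge N).$$

Define $\xi_t=\eta_t/(1+S_t)$. Then

$$\|\xi\|^2=\sum_t\frac{S_t-S_{t-1}}{(1+S_t)^2}\le1.$$

Since $h^T$ and $\eta$ are non-negative, $\langle h^T,\xi\rangle\ge\langle h^T,\eta\rangle/(1+S_T)\ge\varepsilon$ for $T\ge N$. Every convex combination of these $h^T$ therefore has norm at least $\varepsilon$, and (c2) fails. This completes sufficiency in Part 1.

[4] Turning to Part 2, we first show that in the finite case (A) forces

$$\sum_tEw_t<\infty.\tag{26}$$

Suppose not, and put $e_t=1/(2+\sum_{j\le t}Ew_j)$. By the Abel–Dini theorem,

$$\sum_te_t\,Ew_t=\infty,\qquad\sum_te_t^2\,Ew_t<\infty.$$

In the recursion (18), the variable $Y_t$ is determined before $\eta_t$ is chosen. Choose $\eta_t=0$ where $|\log Y_t|\ge\frac12\log(1+s_te_t)$, and $\eta_t=e_t$ elsewhere. In either case

$$|\log Z_t|\ge\tfrac12\log(1+s_te_t)\ge s_te_t/4,$$

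so $\sum_tE[\gamma_t|\log Z_t|]=\infty$.

On the other hand $\eta\in H$, and by (19) the partial sums of $\sum_tE[\gamma_t\log Z_t]$ are at least $-\|\eta\|^2$. Hence $\sum_tE[\gamma_t(\log Z_t)^+]=\infty$. By (20) the associated plan has $\sum_tEd_t^+=\infty$, contrary to (6).

[5] Still in Part 2, assume (c3). Let $k$ be a plan with $\phi(k)>-\infty$, so that $\sum_tE|d_t|<\infty$. Put $g_t=d_t/y_t$ where $y_t>0$, and $g_t=0$ elsewhere. Let $G_t=\sum_{j\le t}g_j$. Where $y_t=0$ we have $d_t\le0$. Hence (b) gives

$$E[y_T|g_t|]\le E|d_t|\quad(t\le T),\qquad\Delta_T(k)\le E[y_TG_T].$$

Write $\tilde k_t=k_t^*/r_t$. On $\{y_T>0\}$ all earlier $y_t$ are positive, since $y$ is a non-negative martingale. Dividing (9) by $y_t$ on that event gives $g_t\le\tilde k_t\theta_t-\tilde k_{t-1}\theta_{t-1}$, the last term being absent at $t=0$. Thus $G_t\le\tilde k_t$ there. Consequently, for $N\le t\le T$,

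$$G_T\le\tilde k_t+\sum_{N<j\le T}|g_j|\quad\text{on }\{y_T>0\}.$$

Average these inequalities, giving weight $s_{N+1}\cdots s_T$ to $t=N$ and weight $s_{N+1}\cdots s_{t-1}(1-s_t)$ to each $t>N$. The weights sum to one, so on the same event

$$G_T\le s_{N+1}\cdots s_T\,\tilde k_N+\sum_{N<t\le T}\big[(1-s_t)\tilde k_t+|g_t|\big].$$

Multiply by $y_T$ and take expectations. By (b) and (15),

$$\Delta_T(k)\le E[\kappa_Nh_N^T]+\sum_{t>N}E\big[w_t+|d_t|\big].$$

Let $T\to\infty$, using (22), and then $N\to\infty$, using (26). We obtain $\phi(k)\le\phi(k^*)$.

*Proof of necessity.* Let $k^*$ be maximal, as every optimal plan is, and assume (A) or (i).

[1] We show that $y$ is a supermartingale, by a variation of the kind used by Foldes. Fix $T$ and $D\in\mathcal A_T$. On $D$, raise $k_T^*$ by $\varepsilon c_T^*$, leaving capital at all other dates unchanged. Only $d_T$ and $d_{T+1}$ are non-zero, so maximality gives $Ed_{T+1}\le-Ed_T$.

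As $\varepsilon\downarrow0$, the ratio $-d_T/\varepsilon$ decreases to $\gamma_T1_D$. It is integrable for small $\varepsilon$ under either assumption. The ratio $d_{T+1}/\varepsilon$ is non-negative and tends to $c_T^*f_{T+1}u_{T+1}1_D$. Dominated convergence and Fatou's lemma yield

$$E[c_T^*f_{T+1}u_{T+1}1_D]\le E[c_T^*u_T1_D].$$

Since $D$ is arbitrary and $c_T^*>0$, (4) follows. The processes $h^T$ are now defined by (13), and Section III applies.

[2] Assume (A). Take any $\eta\in H$ and $n\ge1$, and put $\hat\eta=\min(|\eta|,n)$. Since $0\le h^T\le1$ and $|\eta|-\hat\eta\le\eta^2/n$,

$$\langle h^T,\hat\eta\rangle\ge|\langle h^T,\eta\rangle|-\|\eta\|^2/n.$$

Apply Theorem 1(a) to $\hat\eta/(2n)$. It provides a plan $k$ with

$$\Delta_T(k)\ge\frac{\lambda}{2n}\Big(|\langle h^T,\eta\rangle|-\frac{2\|\eta\|^2}{n}\Big)\quad\text{for all }T.\tag{27}$$

As $n$ is arbitrary, maximality implies that $\liminf_T|\langle h^T,\eta\rangle|=0$ for every $\eta\in H$.

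Suppose that (c2) failed for some $N$, and let $\eta\ne0$ be the point of least norm in the corresponding closed convex hull. Then $\langle h^T,\eta\rangle\ge\|\eta\|^2$ for all $T\ge N$, a contradiction. So (c2) holds, and (b) and (c3) follow from (22).

If $k^*$ is optimal, (27) gives the stronger conclusion $\limsup_T|\langle h^T,\eta\rangle|=0$, which is (c1). This proves necessity in Parts 1 and 2.

[3] Assume (i). Fix $T$ and $0<\varepsilon\le\alpha$. Consider the plan which follows $k^*$ before $T$, holds $(1-\varepsilon)k_T^*$ at $T$, and afterwards saves the fraction $s_t$ of its own output. For $t>T$ its consumption is $q_t(\varepsilon)c_t^*$, where

$$q_T=1-\varepsilon,\qquad q_t=F_t(q_{t-1}k^*_{t-1})/X_t.$$

Concavity and $F_t(0)\ge0$ give $1-\varepsilon\le q_t\le1$. The chain rule gives $q_t'(0)=-a_{T+1}\cdots a_t$.

For $t>T$, the ratio $-d_t/\varepsilon$ therefore tends to $a_{T+1}\cdots a_t\gamma_t$. It lies between zero and $\alpha^{-1}[U_t(c_t^*)-U_t((1-\alpha)c_t^*)]$, which is a summable bound by (i). Also $d_T/\varepsilon\uparrow\kappa_T$. Maximality and passage to the limit give

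$$E\kappa_T\le\lim_NEJ_T^N\le\sum_{t>T}E\gamma_t.$$

Since $J_T^N\le\kappa_T$, the first inequality shows that $h_T^\infty=0$. So (b) holds by (22), and the second inequality gives (c). Under (i), neither this step nor step [1] uses the integrability of $\kappa$, which is thus a consequence of maximality for an interior plan. ∎

*Sharpness.* Given a regular plan, replace production by $X_t(K/k^*_{t-1})^{a_t}$ and utility by $\gamma_t(1-c_t^*/C)$. This leaves $k^*,c^*,u,f$ unchanged, and the new economy satisfies both (A) and (B). So among conditions stated in terms of these four processes, those of Part 1 are the strongest that are necessary throughout the class (A), and the weakest that are sufficient throughout the class (B).

## V. BOUNDED SAVING RATES AND EXAMPLES

When consumption never falls below a fixed fraction of output, the conditions can be read from the numbers $E\kappa_T$.

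**Corollary.** *Let $k^*$ be regular, with $s_t\le\bar s$ for a constant $\bar s<1$, and assume (A), (B1) and (B2). Then $k^*$ is optimal iff $y$ is a martingale and $\sup_TE\kappa_T<\infty$. It is maximal iff $y$ is a martingale and $\sum_T1/E\kappa_T=\infty$, where $1/0=\infty$.*

*Proof.* Condition (B3) is automatic, and so is (c3) given (b). Assume (b), and let $\bar h=\sum_T\rho_Th^T$. We have $\bar h_t\ge\rho_t$ where $\kappa_t>0$, and $(1-\bar s)\kappa_t\le w_t\le\kappa_t$. Also (24) gives $n_t\le\rho_t(E\kappa_t)^{1/2}+\bar s^{1/2}n_{t+1}$. Taking $\ell^2$ norms in $t$, we get

$$(1-\bar s)\sum_t\rho_t^2E\kappa_t\le\|\bar h\|^2\le(1-\bar s^{1/2})^{-2}\sum_t\rho_t^2E\kappa_t.$$

Weights concentrated at one date, together with (23), give the first assertion. The second follows because the minimum of $\sum_t\rho_t^2E\kappa_t$, over weights carried by $\{N,\dots,N'\}$, is $(\sum_{t=N}^{N'}1/E\kappa_t)^{-1}$. If some $E\kappa_t$ vanishes, so do all later ones by (b), and the conclusion is immediate. ∎

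The examples share one construction. Take positive, integrable, adapted processes $\kappa,\gamma$ with $\kappa_{t-1}\le v_t=\kappa_t+\gamma_t$. Set $s_t=\kappa_t/v_t$, $a_t=\kappa_{t-1}/v_t$, $W=1$, and

$$F_t(K)=(K/s_{t-1})^{a_t},\qquad U_t(C)=\gamma_t\Big(1-\frac{1-s_t}{C}\Big).\tag{28}$$

The plan $k_t^*=s_t$ has output $1$, marginal utility $v_t$, and the prescribed values of $\kappa$ and $\gamma$. Its shadow price is constant, because $f_tu_t=u_{t-1}$. Production is Cobb–Douglas and relative risk aversion is $2$, so (A) and (B) hold.

*Example 1: the implications (25) are strict.* Let $\kappa_t=\gamma_t=(t+1)^p$ with $p\ge-1$. Condition (c) holds iff $p<0$. By the Corollary, the plan is optimal iff $p\le0$ and maximal iff $p\le1$. Condition (c3) holds for every $p$.

For $p=0$, replace $F_t$ by its tangent $\frac12+K$. Conditions (b), (c1), (A), (B1) and (B3) are unaffected. But the plan $k=0$ now gives more consumption at date $0$ and the same afterwards. So (B2) cannot be omitted from Part 1.

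*Example 2: condition (c) can fail at an optimum with a finite supremum.* Let $\kappa_t=1$ for odd $t$ and $\kappa_t=2^{-t}$ for even $t$. Let $\gamma_0=1$ and $\gamma_t=\kappa_{t-1}$. Then $s_t\le\frac12$ at even dates, so (c3) holds, whereas (c) fails.

Let $\bar X_t\ge1$ be the output attained by never consuming, and put $z_t=v_t\log\bar X_t$. Then

$$z_{t+1}=s_tz_t+\kappa_t\log(1/s_t).$$

Since $1-1/z\le\log z$, every plan satisfies

$$U_t(c_t)\le z_t+\gamma_t\log\big(1/(1-s_t)\big).$$

The final terms in these two displays are $O(t2^{-t})$. Because $s_ts_{t+1}\le\frac12$, it follows that $\sum_tz_t<\infty$. Thus we are in the finite case, with a finite supremum and $\phi(k^*)=0$. By Part 2 the plan is optimal. Foldes's interiority assumptions hold too, since $U_t'(0)=\infty$ and $F_t(0)=0$. Only his Assumption (i) fails.

*Example 3: the numbers $E\kappa_T$ do not decide the question in general.* A fair coin is tossed at date $1$. On heads the odd dates are called high, and on tails the even dates $t\ge2$ are. Let $N_t\ge3$ be any increasing sequence. Put $\kappa_t=N_t$ at high dates and $\kappa_t=1$ otherwise, with $\gamma_0=1$ and $\gamma_t=\kappa_{t-1}$.

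No two consecutive dates are high, so $w_t\le\min(\kappa_t,\gamma_t)=1$. Also $s_t\le\frac12$ at every date which is not high. Hence $h_t^T\le2^{-\lfloor(T-t)/2\rfloor}$, and the plan is optimal by (23). Yet $E\kappa_T=(N_T+1)/2$ can grow as fast as we please. The same numbers $E\kappa_T$ arise in a deterministic economy (28) with $\gamma=\kappa$. By the Corollary, the plan in that economy is not even maximal when $\sum_T1/N_T<\infty$.

The coin-tossing economy also shows that (B3) cannot be omitted. Change its utility to $\gamma_t\log C$, which preserves (b), (c1), (A), (B1) and (B2). Consider the plan which holds $k_t^*/2$ at high dates and $k_t^*$ otherwise. At a high date $t$ it gains $\log(1+N_t/2)$. At the next date its output is at least $\frac12$ and its capital at most $\frac14$, so it loses at most $N_t\log4$. If $N_{t+1}=2\cdot8^{N_t}$, then $Ed_t>0$ at every date $t\ge1$, and $k^*$ is not maximal.

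*Example 4: the criterion cannot be applied path by path.* Let $\kappa_0=1$, and let the $\kappa_t$ for $t\ge1$ be independent, equal to $t^4$ with probability $t^{-2}$ and to $1$ otherwise. Put $\gamma_0=1$ and $\gamma_t=\kappa_t+\kappa_{t-1}$. By the Borel–Cantelli lemma, on almost every path the economy is eventually stationary, with $F_t(K)=(3K)^{1/3}$ and capital at the golden rule level $\frac13$. Nevertheless $s_t\le\frac12$ and $E\kappa_t\ge t^2$, so by the Corollary the plan is not maximal.
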